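# Fixed Point Clusters for Linear Regression: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fixed point algorithm for regression clusters fits least squares to a data subset and then replaces the subset by all points whose squared residual is at most $c$ times the estimated error variance. Hennig (2002) proved that, for $p$ regressors and an intercept, it stops after finitely many steps if $c>1$, the starting subset has more than $p+1$ points, and all subsets of more than $p+1$ points have a design of full rank.

This note gives a short proof of that theorem, which also covers $c=1$. By Bernoulli's inequality, the residual sum of squares divided by the $c$-th power of its degrees of freedom never increases, and it decreases whenever a point is dropped.

**Keywords:** Clusterwise linear regression; Outlier identification; Fixed point algorithm; Finite convergence; Bernoulli's inequality.

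## 1. Introduction

A regression fitted to part of a dataset divides the whole dataset into outliers and non-outliers. If the non-outliers are precisely the points used for the fit, they are called a Fixed Point Cluster (FPC). Hennig (2002) searches for FPCs by alternating between fitting and outlier rejection, and his Theorem 3.1 states that this iteration terminates under the conditions listed in the abstract. The method develops the use of redescending M-estimators for clustering by Morgenthaler (1990). Versions based on the Mahalanobis distance, which lead to a different iteration, are treated by Hennig and Christlieb (2002) and Hennig (2005). Johansen and Nielsen (2013) study the large sample behavior of a closely related regression iteration.

Termination is easy to see if either the subset size or the rejection threshold is held fixed. In the first case the residual sum of squares serves as a criterion, as for the concentration steps of Rousseeuw and Van Driessen (2006). In the second case one adds a fixed penalty for each rejected point, compare Pitsoulis and Zioutas (2009, Section 4). In the FPC iteration both quantities vary, and either may move up or down.

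For an illustration, fit only a mean, and reject points whose squared residual exceeds twice the sample variance. For the data $-1,1,2$, a start from the first two points adds the third, and the variance rises from $2$ to $7/3$. For the data $0,0,0,0,5$, a start from all points drops the last, and the variance falls from $5$ to $0$.

The only earlier proof of the regression theorem known to me is the one in the appendix of Hennig (2002). Two of its ideas are retained here: to multiply the variance by a function of the subset size, and to bound the new residual sum of squares by means of the old fit (his inequality (14), derived again below). The contribution of this note is to take that function to be a power of the degrees of freedom. The main part of the earlier proof then becomes one application of Bernoulli's inequality, and its two other parts no longer need separate treatment.

Section 2 fixes the notation. Section 3 states the theorem, compares the two proofs and discusses the assumptions. The appendix contains the complete proof.

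## 2. Subsets and Their Non-Outliers

Consider data $(\mathbf{x}_i,y_i)$, $i=1,\ldots,n$, with $\mathbf{x}_i\in\mathbb{R}^p\times\{1\}$ and $y_i\in\mathbb{R}$. For any $S\subseteq\{1,\ldots,n\}$ put

$$m(S):=|S|-p-1,\qquad M(S):=\min_{\beta\in\mathbb{R}^{p+1}}\sum_{i\in S}(y_i-\mathbf{x}_i'\beta)^2\ \ge 0 .$$

Call $S$ *admissible* if $m(S)>0$. The *rank condition* requires $\sum_{i\in S}\mathbf{x}_i\mathbf{x}_i'$ to be invertible for every admissible $S$. Under this condition an admissible set has a unique least squares estimator $\hat\beta(S)$, and its error variance estimator is $\hat\sigma^2(S):=M(S)/m(S)$. For a tuning constant $c>0$, its set of non-outliers is

$$F(S):=\bigl\{i\in\{1,\ldots,n\}:\ (y_i-\mathbf{x}_i'\hat\beta(S))^2\le c\,\hat\sigma^2(S)\bigr\}. \tag{1}$$

**Definition 2.1** *An admissible set $S$ with $F(S)=S$ is called a* **Fixed Point Cluster**.

Hennig (2002) represents $S$ by its diagonal indicator matrix $\mathbf{W}$. In his notation, $|S|=n(\mathbf{W})$ and $\sum_{i\in S}\mathbf{x}_i\mathbf{x}_i'=\mathbf{X}'\mathbf{W}\mathbf{X}$.

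## 3. Convergence

### 3.1 The Algorithm

**Fixed point algorithm (FPA):** Start from any admissible set $S_0$, with $k=0$.

**Step 1** Fit $\hat\beta(S_k)$ and $\hat\sigma^2(S_k)$.

**Step 2** Put $S_{k+1}:=F(S_k)$.

**Step 3** Stop if $S_{k+1}=S_k$. Otherwise increase $k$ by one and return to Step 1.

The following is Theorem 3.1 of Hennig (2002), with the boundary value $c=1$ included.

**Theorem 3.1** *Assume $c\ge1$ and the rank condition. Then, from any admissible $S_0$, the FPA produces only admissible sets, and $S_{k+1}=S_k$ for some finite $k$.*

The proof, which can be found in the appendix, uses the criterion

$$T(S):=\frac{M(S)}{m(S)^c},\qquad S \text{ admissible}. \tag{2}$$

This choice has a geometric explanation. Plot each subset as the point $(m(S),M(S))$. The level curve of $T$ through this point is convex, and its slope there is $cM(S)/m(S)$, which is exactly the threshold in (1). An iteration leads to a point on or below the tangent, and hence on or below the curve.

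### 3.2 Comparison with the Earlier Proof

Hennig's criterion is $\pi_{|S|}\hat\sigma^2(S)$, where

$$\pi_N=\prod_{j=1}^{N-p-1}a_j,\qquad a_j=\begin{cases}1-(c-1)/j & \text{if } j>c-1,\\ 1/c & \text{otherwise.}\end{cases}$$

The criterion (2) equals $m(S)^{1-c}\hat\sigma^2(S)$. The ratio of its weights at $m=j$ and $m=j-1$ is $(1-1/j)^{c-1}$, so for large $j$ the factor $a_j$ is a first order approximation to this ratio. The expression $1-(c-1)/j$ is not positive for $j\le c-1$, which is why $a_j$ needs a second branch. The power needs none.

The three parts of the earlier proof are affected as follows.

1. Part 1 shows by a counting argument with two cases that the subsets stay admissible. Here this is read off from the same inequality that gives the descent.
2. Part 2, the longest, establishes the descent. It distinguishes whether the subset shrinks, keeps its size or grows, splits two of these cases again by the subset size, and bounds the resulting products with the help of a further induction. All of this is replaced by $1+c(t-1)\le t^c$. (The version of this inequality with an integer exponent occurs in one of Hennig's subcases.)
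3. Part 3 deals with a vanishing variance. The present proof never divides by the variance and needs strict descent only when a point is dropped, so this case is included.

### 3.3 The Assumptions

The rank condition serves only to make $\hat\beta(S)$ unique. If it is omitted, and Step 1 is allowed to return any least squares solution, the proof holds as written. For $c\geq 1$ and an admissible start, this version of the algorithm therefore stops on every dataset, including those with tied or collinear regressors.

The bound $c\ge1$ cannot be lowered in a statement that covers all $p$. Given $0<c<1$, choose $p$ so large that

$$\frac{1}{(p+1)(p+2)}\le c<\frac{p+1}{p+2},$$

and let $n=p+2$. Take linearly independent $\mathbf{x}_1,\ldots,\mathbf{x}_{p+1}\in\mathbb{R}^p\times\{1\}$ with responses $-1$, and let $\mathbf{x}_{p+2}$ be their mean, with response $p+1$. The only admissible set is $S_0=\{1,\ldots,n\}$, and the rank condition holds. Since $\sum_i y_i\mathbf{x}_i=0$, we get $\hat\beta(S_0)=0$ and $\hat\sigma^2(S_0)=(p+1)(p+2)$. Step 2 drops exactly the last point. Thus $m(S_1)=0$, and the next variance estimator is undefined.

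## 4. Conclusion

For $c\ge1$ and an admissible start, the FPA is a descent method for the criterion (2). Its finite convergence follows from the minimizing property of least squares and the convexity of $t^c$. The argument does not say which FPC is reached, so several starting sets are still needed to find several clusters.

## Appendix

**Proof of Theorem 3.1.** Consider one iteration, from an admissible set $S$ to $S^+:=F(S)$. Say that it *drops a point* if $S\not\subseteq S^+$. Write

$$m:=m(S),\qquad M:=M(S),\qquad r_i:=y_i-\mathbf{x}_i'\hat\beta(S),\qquad t:=m(S^+)/m .$$

By (1), every point that enters has $r_i^2\le cM/m$, and every point that leaves has $r_i^2>cM/m$. Since $\sum_{i\in S}r_i^2=M$,

$$0\ \le\ M(S^+)\ \le\ \sum_{i\in S^+}r_i^2\ \le\ M+\frac{cM}{m}\bigl(|S^+|-|S|\bigr)\ =\ M\bigl(1+c(t-1)\bigr), \tag{3}$$

and the last inequality is strict if a point is dropped.

If no point is dropped, then $t\ge1$. Otherwise the right side of (3) is positive, which forces $t>1-1/c\ge0$. So $t>0$, that is, $S^+$ is admissible. Hence so are all $S_k$.

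The convex function $t\mapsto t^c$ on $(0,\infty)$ lies above its tangent at $1$, which is Bernoulli's inequality $1+c(t-1)\le t^c$. Dividing (3) by $m(S^+)^c=t^cm^c$ therefore gives

$$T(S^+)\ \le\ T(S)\,\frac{1+c(t-1)}{t^c}\ \le\ T(S),$$

and the first inequality is strict if a point is dropped.

As $T$ takes only finitely many values, only finitely many iterations drop a point. After these, $S_k\subseteq S_{k+1}\subseteq\{1,\ldots,n\}$ holds in every iteration, so $S_{k+1}=S_k$ for some $k$. ∎
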